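# Sharp limits on Shannon sampling of the sphere through a torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact spin spherical harmonic transforms are often built by pulling a function on the sphere back to a torus and applying Shannon's sampling theorem there. At band-limit $L$ this takes about $2L^2$ samples, although there are at most $(L+1)^2$ degrees of freedom. We determine what can be gained from a different map between torus and sphere. We allow any continuous map whose image has interior, any weight that turns band-limited functions into trigonometric polynomials, and any lattice that meets the Nyquist condition for the convex hull of their frequencies. All three may depend on $L$ and on the spin $s$, where $|s|<L$. The following counts hold up to $O(L)$ terms whose constants depend only on the dimension of the torus. Every such scheme needs $\tfrac32L^2$ distinct samples. For $|s|\le L/2$, every such scheme with fewer than $2L^2$ samples amplifies errors exponentially in $L$, whatever algorithm is used. Among maps that need no weight, the usual periodic extension is, up to rotation and reparameterisation, the only one that works with fewer than $4L^2$ samples. The constants $\tfrac32$, $2$ and $4$ are sharp.

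**Keywords:** *spin spherical harmonics; sampling theorem; double Fourier sphere; lower bounds*

## 1 Introduction

Observations of the cosmic microwave background, of planetary fields and of many other signals are made on the sphere, and are analysed through their scalar or spin spherical harmonic coefficients. A function of spin $s$ and band-limit $L$ has $(L+1)^2-s^2$ coefficients. A sampling theorem recovers them exactly from finitely many values, and the number of values needed sets the cost of acquiring and storing the data.

The equiangular sampling theorem of Driscoll & Healy [1] uses about $4L^2$ samples. McEwen [2] obtained one with about $2L^2$ samples by continuing the co-latitude over a full period. A band-limited spin function then becomes a trigonometric polynomial on the two-torus, where Shannon's theorem applies. This extension goes back to Merilees [3] and is now called the double Fourier sphere (DFS). The forward transform of [2] solves triangular systems and becomes unstable near $L=32$. Huffenberger & Wandelt [4] and McEwen & Wiaux [5] obtained stable transforms by replacing these systems with exact quadrature, in the latter case with about $2L^2$ samples. The construction has since been carried over to the rotation group [6, 7] and to other manifolds [8].

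Fewer samples suffice if aliasing is accepted and then undone by elimination. Khalid, Kennedy & McEwen [9] use only as many samples as there are coefficients, and Khalid [10] has recently given an exact $O(L^3)$ transform on those samples. Such schemes give up the main attraction of the torus, which is that a single discrete Fourier transform (DFT) returns a complete Fourier representation of the function.

One may therefore ask whether a better torus exists. The DFS map crowds its samples near the poles, and it has many competitors. A torus can be folded onto a sphere by rotations of order two, three, four or six, so that each sample serves several lattice points. One can also use hexagonal lattices, multiply by a weight, raise the dimension of the torus, or let the map vary with $L$. To our knowledge, no lower bound beyond the number of coefficients has been given for this family.

In this work we find the sharp bounds, for maps whose image has interior and lattices that do not alias the convex frequency band. Up to terms of order $L$, the count of [2] can be lowered by a quarter and no further. For $|s|\le L/2$, any saving beyond order $L$ forces an exponential instability. Unlike the instability of [2], it is a property of the sample positions and no algorithm can remove it. We also show that, without weights, every map other than the DFS needs twice as many samples. The proof uses a theorem of Martínez [11] on roots of unity to show that samples can be reused on a large scale only through a wallpaper symmetry of the map. The symmetric maps are then classified by their Newton polygons.

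Background material is collected in Sec. 2. In Sec. 3 we define the schemes, state the main theorem, construct the extremal examples and classify the efficient maps. In Sec. 4 we count samples and examine stability. Sec. 5 concludes.

## 2 Mathematical background

We first write spin functions in a form that does not refer to a particular chart. We then state the results on lattices, polygons and roots of unity that are used later.

### 2.1 Spin functions

Fix integers $L$ and $s$ with $|s|<L$, and put $p=L+s$ and $q=L-s$. Let $\mathcal H_{L,s}$ be the span of the harmonics ${}_sY_{\ell m}$ with $|s|\le\ell\le L$. In the conventions of [2], ${}_sY_{\ell m}(\theta,\varphi)$ is a multiple of the Wigner function $D^{\ell*}_{m,-s}(\varphi,\theta,0)$. This is a homogeneous polynomial of degree $\ell+s$ in
$$\xi=(\xi_0,\xi_1)=\bigl(e^{-i\varphi/2}\cos(\theta/2),\ e^{i\varphi/2}\sin(\theta/2)\bigr)$$
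and of degree $\ell-s$ in $\bar\xi$. Multiplying by $|\xi|^{2(L-\ell)}=1$ and comparing dimensions identifies $\mathcal H_{L,s}$ with the space of all forms
$$f(\xi)=\sum_{j=0}^{p}\sum_{l=0}^{q}c_{jl}\,\xi_0^{p-j}\xi_1^{j}\,\bar\xi_0^{\,q-l}\bar\xi_1^{\,l}.\tag{1}$$

We identify $S^2$ with the set of complex lines $[\xi]$ in $\mathbb C^2$, with stereographic coordinate $\zeta=\xi_1/\xi_0$. A sample of $f$ is its value at a unit representative $\xi$. Changing the representative multiplies the sample by a known phase, so $|f|$ is a function on $S^2$. Unitary maps of $\mathbb C^2$ rotate the sphere and preserve $\mathcal H_{L,s}$.

The error amplification of a finite set $X\subset S^2$ is
$$\kappa(X)=\sup_{0\ne f\in\mathcal H_{L,s}}\frac{\max_{S^2}|f|}{\max_X|f|}.$$
If the samples are known to within $\varepsilon$, no algorithm can distinguish zero from a certain function of size $\varepsilon\kappa(X)$.

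### 2.2 Lattices and polygons

Trigonometric polynomials $\sum_n c_ne^{2\pi in\cdot x}$ on $T^d=\mathbb R^d/\mathbb Z^d$ form a unique factorisation domain whose units are the non-zero monomials. The Newton polytope of a polynomial is the convex hull of its frequencies. Newton polytopes add under multiplication. For $d=2$ we write $z=e^{2\pi ix_1}$ and $w=e^{2\pi ix_2}$.

A *lattice* on $T^d$ is a coset $\Lambda=x_0+\Gamma$ of a finite subgroup. Its reciprocal lattice
$$\Gamma^\perp=\{n\in\mathbb Z^d:\ n\cdot x\in\mathbb Z\text{ for all }x\in\Gamma\}$$
has index $|\Lambda|$ in $\mathbb Z^d$.

Let $V$ denote area. For a convex polygon $A$, the Brunn–Minkowski and Rogers–Shephard inequalities [12] give
$$4V(A)\le V(A-A)\le6V(A).\tag{2}$$
Equality holds on the left for centrally symmetric polygons and on the right for triangles.

By Pick's formula, the area of a polygon with integer vertices is a multiple of $\tfrac12$ and is less than its number of integer points. Area $\tfrac12$ occurs only for triangles equivalent to $\operatorname{conv}\{(0,0),(1,0),(0,1)\}$ under translation and $GL_2(\mathbb Z)$.

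Bernstein's theorem [13] states that two Laurent polynomials with frequencies in integer polygons $A_1$ and $A_2$ have at most $V(A_1+A_2)-V(A_1)-V(A_2)$ isolated common zeros in $(\mathbb C^*)^2$.

Finally, a finite subgroup of $GL_2(\mathbb Z)$ that does not contain $-I$ is trivial, generated by one reflection, cyclic of order three, or dihedral of order six. Every reflection in $GL_2(\mathbb Z)$ is conjugate there to $\operatorname{diag}(-1,1)$ or to the exchange of the coordinates.

### 2.3 Torsion cosets

A torsion point of $(\mathbb C^*)^k$ is a point whose coordinates are roots of unity. A torsion coset is the translate of a connected algebraic subgroup by a torsion point. Laurent [14] proved that an algebraic subset of $(\mathbb C^*)^k$ contains only finitely many maximal torsion cosets. These contain all its torsion points. We use the following quantitative form, in which degree means the degree of the closure in projective space.

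**Theorem (Martínez [11]).** *Let an algebraic subset of $(\mathbb C^*)^k$ be defined by complex polynomials of degree at most $\delta$. For each $j$, the degrees of its maximal torsion cosets of codimension $j$ in $(\mathbb C^*)^k$ sum to at most $C\delta^j$, where $C$ depends only on $k$.*

## 3 Lifting the sphere to a torus

We now formulate the construction of [2] for an arbitrary map and state the main theorem. After deriving a normal form for the map, we give the three extremal examples. We then study symmetries and classify the maps that gain most from them.

### 3.1 General formulation

Let $\Phi$ be a continuous map from a dense open subset of $T^d$ to $S^2$ whose image has non-empty interior. We call $\Phi$ a *lift* if there are unit representatives $\xi(x)$ of $\Phi(x)$ and a complex weight $W\not\equiv0$ such that
$$\tilde f(x)=W(x)f(\xi(x))$$
is a trigonometric polynomial for every $f\in\mathcal H_{L,s}$. The lift is *unweighted* if $|W|$ is constant. We always extend $\Phi$ to every point at which it has a limit.

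The *band* $B$ is the convex hull of the frequencies of all the $\tilde f$. A lift and a lattice $\Lambda$ form a *Shannon scheme* if the translates $B+n$, $n\in\Gamma^\perp$, are pairwise disjoint. This is the multidimensional Nyquist condition [15]. Under it, the DFT on $\Lambda$ returns the Fourier coefficients of $\tilde f$, and these determine $f$.

The *nodes* of the scheme are the points of $X=\Phi(\Lambda)$, and $N=|X|$. Lattice points with the same image are counted once, and those where $\Phi$ is undefined are not counted.

**Theorem 1.** *There are constants $C_d$, depending only on $d$, and an absolute constant $c>0$ such that the following holds for all $|s|<L$ and every Shannon scheme on $T^d$.*

*(a) $N\ge\tfrac32L^2-C_dL$.*

*(b) If $N<2L^2-C_dL$ and $|s|\le L/2$, then $\kappa(X)\ge e^{cL}$.*

*(c) If the lift is unweighted and $N<4L^2-C_dL$, then $\Phi=R\circ\Phi_0\circ\pi$. Here $R$ is a rotation, $\pi:T^d\to T^2$ is a surjective homomorphism followed by a translation, and $\Phi_0$ is the DFS map*
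$$\Phi_0(x)=(\sin\theta\cos\varphi,\ \sin\theta\sin\varphi,\ \cos\theta),\qquad(\theta,\varphi)=2\pi x.$$

*None of the constants $\tfrac32$, $2$ and $4$ can be increased.*

The constants do not depend on the degree or the coefficients of the lift. The lift may therefore be redesigned for each $L$ and $s$.

### 3.2 Normal form

**Lemma 2.** *For every lift there are coprime trigonometric polynomials $u=(a,b)$ and a trigonometric polynomial $h\ne0$ such that $\tilde f=h\,f(u)$, and $\Phi=[u]$ wherever $u\ne0$. If the lift is unweighted, then $|u|$ is constant.*

*Proof.* Let $e_{jl}$ be the lifts of the monomials in (1). They do not all vanish identically, so $W\neq0$ on a dense open set. Since $\Phi$ is not constant, $e_{00}\not\equiv0$. Write $e_{10}/e_{00}=b/a$ in lowest terms. Then $\xi_1/\xi_0=b/a$ on a dense open set. Hence $\Phi=[u]$, and
$$a^p\bar a^q\,e_{jl}=e_{00}\,a^{p-j}b^j\bar a^{q-l}\bar b^{\,l}.$$
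The pair $\bar a,\bar b$ is also coprime, so no irreducible polynomial divides all of $a^p\bar a^q$, $a^p\bar b^q$, $b^p\bar a^q$ and $b^p\bar b^q$. Therefore $a^p\bar a^q$ divides $e_{00}$, and we take $h$ to be the quotient.

If $|W|^2=h\bar h\,(a\bar a+b\bar b)^{2L}$ is constant, then $a\bar a+b\bar b$ is a unit. A real-valued unit is constant. ∎

Conversely, a coprime pair $u$ defines a lift, with $W=|u|^{2L}$ and $h=1$, provided the image of $[u]$ has interior.

Write $u=\sum_n\hat u(n)e^{2\pi in\cdot x}$ with $\hat u(n)\in\mathbb C^2$. Let $A$ be the convex hull of the frequencies of $u$, and put
$$P=A-A.$$
A generic linear combination $g$ of $a$ and $b$ has Newton polytope $A$, and $hg^p\bar g^q$ is one of the $\tilde f$. So $B$ contains an integer translate of $pA-qA$, and $B=pA-qA$ when $h=1$. Since $p+q=2L$, the Nyquist condition implies
$$\Gamma^\perp\cap2LP=\{0\},\tag{3}$$
and is equivalent to (3) when $h=1$. The spin does not appear in (3).

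Call $u$ *reduced* if the differences of its frequencies generate $\mathbb Z^d$. It suffices to prove Theorem 1 for reduced $u$, assuming only (3). To see this, multiply $u$ by a monomial so that $0$ is a frequency, and let $n_1,\dots,n_{d'}$ be a basis of the group generated by the frequencies. Then $u$ factors through the surjection $x\mapsto(n_j\cdot x)_j$ onto $T^{d'}$. The new pair is coprime and reduced. The image of $\Lambda$ is a lattice whose reciprocal is the part of $\Gamma^\perp$ in that group. Thus (3) is preserved and the nodes are unchanged.

A reduced lift has no hidden periods:
$$\Phi(x+t)=\Phi(x)\text{ on a non-empty open set}\quad\Longrightarrow\quad t\in\mathbb Z^d.\tag{4}$$
Indeed, $u(x+t)$ and $u(x)$ are then proportional coprime pairs, so they differ by a unit. The unit is constant because the two pairs have the same frequencies. Hence $e^{2\pi in\cdot t}$ takes the same value at every frequency $n$.

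The differential $d\Phi$ has rank two somewhere, since otherwise the closure of the image would be a semialgebraic set of dimension at most one. In particular $d\ge2$. After renumbering the coordinates,
$$J=\operatorname{Im}\Bigl[(a\,\partial_1b-b\,\partial_1a)\,\overline{(a\,\partial_2b-b\,\partial_2a)}\Bigr]$$
is therefore a non-zero trigonometric polynomial. Its frequencies lie in $2P$. We call $x$ *regular* if $J(x)\ne0$. At a regular point $u\ne0$ and $d\Phi$ has rank two. For $d=2$ the converse also holds.

### 3.3 Three extremal schemes

The following examples, all with $d=2$ and $h=1$, prove the sharpness statement in Theorem 1.

*The double Fourier sphere.* Take $u=\bigl((1+z)/2,\ (z-1)w/2i\bigr)$. Then $|u|=1$, $\Phi=\Phi_0$, and the band is a square of side $2L$. Use the lattice
$$\theta\in\pi+\frac{2\pi\mathbb Z}{2L+1},\qquad\varphi\in\frac{2\pi\mathbb Z}{2L+2}.$$
It satisfies (3) and is invariant under $(\theta,\varphi)\mapsto(-\theta,\varphi+\pi)$, so $N=2L^2+2L+1$. Each $\tilde f$ has at most $(2L+1)^2$ frequencies. The Cauchy–Schwarz inequality and Parseval's identity on $\Lambda$ then give $\kappa(X)\le2L+1$.

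This is the grid of [2] with one extra longitude. With the odd number of longitudes used in [2], the second half of the torus is supplied by even and odd extensions. That variant is covered in Sec. 4.4.

*A scheme with $\tfrac32L^2$ nodes.* Take $u=(2,\ z+w)$. Then $P$ is the hexagon $\max(|n_1|,|n_2|,|n_1+n_2|)\le1$. Put $L_1=L+1$ and
$$\Lambda=\Bigl\{\frac{(j,l)}{3L_1}:\ j+l\equiv0 \pmod 3\Bigr\},\qquad\Gamma^\perp=L_1\{n:\ n_1\equiv n_2\pmod 3\}.$$
None of the six non-zero integer points of $P$ has $n_1\equiv n_2\pmod3$. In the norm defined by $P$, every non-zero vector of $\Gamma^\perp$ therefore has length at least $2L_1$, and (3) holds.

The lattice has $3L_1^2$ points. Exchanging $j$ and $l$ preserves $\Phi$ and fixes $L_1$ of them, so
$$N\le\tfrac12(L+1)(3L+4).$$
The nodes are $\zeta=\cos\bigl(\pi(j-l)/3L_1\bigr)\,e^{i\pi(j+l)/3L_1}$. They form rings in the closed northern hemisphere.

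*Another unweighted lift.* The pair $u=(2+z,\ (2-z)w)$ has $|u|^2=10$. Its image is the zone $\tfrac13\le|\zeta|\le3$, so it is not of the form in Theorem 1(c). Its band is a square of side $2L$, and a square lattice gives $N\le(2L+1)^2$.

### 3.4 Symmetry relations

Let $d=2$. The fibre of $\Phi$ over $[\eta]$ consists of common zeros of $g=\eta_0b-\eta_1a$ and $\bar g$, whose frequencies lie in $A$ and $-A$. At a regular point $dg\wedge d\bar g\ne0$, so the zero is isolated in $(\mathbb C^*)^2$. By Bernstein's theorem, each fibre contains at most
$$D=V(P)-2V(A)\tag{5}$$
regular points. This holds whether or not $u$ is reduced.

Now let $u$ be reduced, and consider the group of invertible affine maps $\gamma(x)=Mx+t$ of $\mathbb R^2$ with $\Phi\circ\gamma=\Phi$. By (4), its translations are exactly $\mathbb Z^2$. They form a normal subgroup, so $M\in GL_2(\mathbb Z)$. The quotient $G$ by the translations acts on $T^2$, and an element of $G$ is determined by its linear part.

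For $\gamma\in G$, the pairs $u\circ\gamma$ and $u$ are proportional and coprime, so they differ by a monomial factor. Its coefficient has modulus one, because the two pairs have the same $L^2$ norm. Hence there is an integral affine map $\sigma$, with linear part $M^{\mathsf T}$, that permutes the frequencies of $u$ and satisfies
$$\hat u(\sigma n)=c_n\hat u(n),\qquad|c_n|=1.\tag{6}$$
In particular $M^{\mathsf T}$ preserves $P$, so $G$ is finite. The maps $\sigma$ and $M$ have the same order, since no non-zero translation permutes a finite set.

We define the *redundancy* of the lift by
$$\rho=V(P)/|G|.$$
An element of $G$ that fixes a regular point is the identity, because $\Phi$ is injective near that point. The orbit of a regular point lies in one fibre, so $|G|\le D$. From (2) and (5) we obtain
$$\rho\ge\tfrac32,\qquad\text{and}\qquad\rho\ge2\ \text{ if }A\text{ is centrally symmetric}.\tag{7}$$

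### 3.5 Lifts of low redundancy

We continue with a reduced lift on $T^2$. We say that it is of *disc type* or *deltoid type* if, after multiplication by a monomial and an affine automorphism of the torus,
$$u=u_0+u_1Z,\qquad Z=z+w\quad\text{or}\quad Z=z+w+(zw)^{-1},\tag{8}$$
respectively. Here $u_0,u_1\in\mathbb C^2$ are constant, and they are independent because $\Phi$ is not constant. The second function $Z$ is familiar from Chebyshev polynomials in two variables [16].

**Lemma 3.** *If $G$ contains an element of order three and $V(P)<12$, then the lift is of deltoid type.*

*Proof.* Identify the frequency lattice with $\mathbb Z[\omega]$, where $\omega=e^{2\pi i/3}$, so that $\sigma n=\omega n+t$. The orbit of a frequency $n$ is an equilateral triangle with squared side $\nu=|\sigma n-n|^2$. Its area is $\nu/2$ in units of the fundamental cell. Its difference body lies in $P$, so $3\nu\le V(P)<12$ and $\nu\le3$. Also $\sigma n-n\equiv t\pmod{1-\omega}$.

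If $t\not\equiv0$, then $\sigma n-n$ must be one of the three units congruent to $t$. The frequencies then form a single orbit, and (6) makes $\Phi$ constant.

So $t\equiv0$, and $\sigma$ fixes a lattice point, which we take as the origin. Now $\nu=3|n|^2$, so every non-zero frequency is a unit. The six units form two orbits. If both occurred, $A$ would be a hexagon with $V(P)=12$. Exactly one therefore occurs, and (6) gives
$$u=u_0+u_1\bigl(c_1z+c_2w+c_3(zw)^{-1}\bigr),\qquad|c_j|=1.$$
Absorb a cube root of $c_1c_2c_3$ into $u_1$. A translation of the torus then removes the remaining phases. ∎

**Proposition 4.** *A lift with $\rho<2$ is of disc or deltoid type.*

*Proof.* By (7), $A$ is not centrally symmetric, so no element of $G$ has linear part $-I$. Hence $|G|\in\{1,2,3,6\}$.

If $|G|=1$, then $\rho\ge4V(A)\ge2$, which is excluded. If $|G|$ is $3$ or $6$, then $V(P)<12$ and Lemma 3 applies.

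If $|G|=2$, then $V(P)<4$, so $V(A)=\tfrac12$. The involution $\sigma$ fixes one vertex of this triangle and exchanges the other two. In suitable coordinates, (6) gives $u=u_0+u_1(z+c_1w)$ with $|c_1|=1$. A translation removes $c_1$. ∎

**Proposition 5.** *An unweighted lift with $\rho<4$ is the DFS map, up to a rotation of the sphere and an affine automorphism of the torus.*

*Proof.* Normalise so that $|u|=1$. The Cartesian coordinates of $\Phi$ are $2\operatorname{Re}\bar ab$, $2\operatorname{Im}\bar ab$ and $|a|^2-|b|^2$. They are real trigonometric polynomials with frequencies in $P$. We begin with two restrictions.

First, $A$ is not a triangle. The difference of two distinct vertices $n,n'$ of a triangle is not the difference of any other pair of its points. The coefficient of $|u|^2$ at $n-n'$ would then be the inner product of $\hat u(n)$ and $\hat u(n')$, and it must vanish. This would give three mutually orthogonal non-zero vectors in $\mathbb C^2$.

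Second, no involution in $G$ has a fixed point on $T^2$. Otherwise some representative $\gamma$ of it has a fixed point in $\mathbb R^2$. Let $y$ be any fixed point of $\gamma$, and let $v\neq0$ be any integer vector with $Mv=-v$. The function $t\mapsto\Phi(y+tv)$ is even, so its coordinates are real polynomials in $\cos2\pi t$. Their squares sum to one, and inspection of the leading coefficients shows that they are constant. If $M=-I$, the lines $y+\mathbb Rv$ are dense in the plane and $\Phi$ is constant. If $M$ is a reflection, they fill the plane and $\Phi$ is constant along $v$. Neither is possible.

A map with linear part $-I$ has a fixed point, so $G$ contains no such map. Nor is $G$ dihedral of order six. Its subgroup of order three would have exactly $|\det(M-I)|=3$ fixed points on $T^2$, and an involution permuting them would fix one. Thus $|G|\le3$.

Since $A$ is not a triangle, $V(A)\ge1$ and the lift is not of deltoid type. If $|G|=1$, then (2) gives $\rho\ge4$. If $|G|=3$, then Lemma 3 gives $\rho\ge4$. So $G$ is generated by an involution $\gamma$ whose linear part is a reflection.

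An involution $(x_1,x_2)\mapsto(x_2+t_1,x_1+t_2)$ has $t_1+t_2\in\mathbb Z$ and fixes the point $(t_1,0)$. The linear part of $\gamma$ may therefore be taken to be $\operatorname{diag}(-1,1)$. As $\gamma$ has no fixed point, after a translation it is
$$\gamma(x_1,x_2)=(-x_1,\ x_2+\tfrac12).$$

It follows that $A$ is symmetric under $(n_1,n_2)\mapsto(k-n_1,n_2)$ for some integer $k$. Cut $A$ along the horizontal lines through its vertices. Each piece is a trapezium of integer height whose parallel sides have integer lengths, possibly zero, congruent to $k$ modulo $2$. Each piece therefore has integer area.

Now $\rho<4$ gives $V(A)<2$, so there is a single piece, of area one. It is not a triangle, so it is a unit square and $P=[-1,1]^2$. With $(\theta,\varphi)=2\pi x$, the real polynomials that have these frequencies and are invariant under $\gamma$ are spanned by
$$1,\qquad\cos\theta,\qquad\sin\theta\cos\varphi,\qquad\sin\theta\sin\varphi.$$
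Hence $\Phi=e+R\,\Phi_0$ for a real vector $e$ and a real matrix $R$.

We have $|e+Rv|^2=1$ for all $v\in S^2$. The odd and even parts of this identity give $R^{\mathsf T}e=0$ and $R^{\mathsf T}R=(1-|e|^2)I$. Since $R\ne0$, it is invertible, so $e=0$ and $R$ is orthogonal. Replacing $\varphi$ by $-\varphi$ if necessary makes $R$ a rotation. ∎

## 4 Sample complexity and stability

Redundancy accounts only for the coincidences among nodes that come from symmetry. A lift of high degree can have very large fibres, and might be tuned to produce many other coincidences on a particular lattice. We show that these cannot beat the bounds of Theorem 1, whatever the degree. We then examine the stability of the two exceptional types. In this section $C$ denotes constants that depend only on the dimension.

### 4.1 Zeros on a lattice

A *flat* is a translate of a closed connected subgroup of a torus.

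**Lemma 6.** *Let $Q\subset\mathbb R^k$ be a convex body symmetric about $0$. Let $\Lambda=x_0+\Gamma$ be a lattice on $T^k$ with $\Gamma^\perp\cap2LQ=\{0\}$, and let $F\ne0$ be a trigonometric polynomial with frequencies in $2Q$. For $1\le j\le k$, let $E_j$ be the set of zeros of $F$ in $\Lambda$ that lie on no flat of codimension less than $j$ on which $F$ vanishes identically. Then*
$$|E_j|\le C\,|\Lambda|\,L^{-j}.$$

*Proof.* We first make $Q$ round. Take the linear map given by John's ellipsoid theorem, approximate it by a rational matrix, and clear denominators. This yields a non-singular integer matrix $S$ and a number $\delta\ge1$ such that $SQ$ lies between the balls of radii $\delta$ and $2\sqrt k\,\delta$.

Pull back by the covering $x\mapsto S^{\mathsf T}x$ of $T^k$. This replaces $Q$ and $\Gamma^\perp$ by $SQ$ and $S\Gamma^\perp$. All fibres of the covering have the same size, and the preimage of $E_j$ lies in the new $E_j$. We may therefore assume that $Q$ itself lies between the two balls. After translating $F$, we may also assume that $x_0=0$.

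Up to a monomial, $F$ is now a polynomial of degree at most $C\delta$, and the points of $\Gamma$ are torsion points. Each point of $E_j$ lies on a maximal torsion coset of $\{F=0\}$ of some codimension $l\ge j$.

Consider one such coset, with subgroup $H$. Let $H^\perp\subset\mathbb Z^k$ be the rank-$l$ lattice of characters that are trivial on $H$. The annihilator of $\Gamma\cap H$ is $\Gamma^\perp+H^\perp$. The fraction of $\Gamma$ that lies on the coset is therefore at most
$$\frac{|\Gamma\cap H|}{|\Gamma|}=\frac1{[H^\perp:H^\perp\cap\Gamma^\perp]}=\frac{\det H^\perp}{\det(H^\perp\cap\Gamma^\perp)},\tag{9}$$
where $\det$ denotes $l$-dimensional covolume.

Every non-zero vector of $\Gamma^\perp$ is longer than $2L\delta$. By Minkowski's convex body theorem, the last denominator in (9) is at least $(L\delta)^l/C$.

For the numerator, take a basis matrix of $H^\perp$. The modulus of a non-zero $l\times l$ minor is the number of points of $H$ whose other $k-l$ coordinates equal one. By Bézout's theorem this is at most $\deg H$. The Cauchy–Binet formula then gives $\det H^\perp\le C\deg H$.

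By the theorem of Martínez, the degrees of all the cosets of codimension $l$ sum to at most $C\delta^l$. Together these cosets contain a fraction at most $C\delta^l/(L\delta)^l=CL^{-l}$ of $\Gamma$. Summing over $l\ge j$ completes the proof. ∎

### 4.2 Number of distinct nodes

**Proposition 7.** *Let $u$ be reduced and let (3) hold. If $d=2$, then $N\ge\min(\rho,4)L^2-CL$. If $d\ge3$, then $N\ge L^3/C$ for all $L\ge C$.*

*Proof.* Let $\Lambda_*$ be the set of regular points of $\Lambda$. Lemma 6, applied to $J$ with $Q=P$ and $j=1$, gives
$$|\Lambda_*|\ge(1-C/L)\,|\Lambda|.\tag{10}$$

We may assume that $0\in A$. Pairs $(x,y)\in\Lambda_*^2$ with $\Phi(x)=\Phi(y)$ are zeros of
$$F(x,y)=a(x)b(y)-b(x)a(y).$$
This is a non-zero polynomial with frequencies in $A\times A\subset P\times P$. Apply Lemma 6 to $\Lambda\times\Lambda$ with $j=3$. With at most $C|\Lambda|^2L^{-3}$ exceptions, each such pair lies on a flat of codimension at most two on which $F$ vanishes.

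Take a pair $(x,y)$ that is not exceptional. Near it, $\{F=0\}$ is a submanifold of codimension two with tangent space
$$\mathcal T=\{(v,v'):\ d\Phi_xv=d\Phi_yv'\}.$$
The direction space of the flat lies in $\mathcal T$ and has at least the same dimension, so it equals $\mathcal T$. Hence
$$F(x+v,\ y+v')=0\qquad\text{for all }(v,v')\in\mathcal T.\tag{11}$$
Both differentials are surjective, so $\mathcal T$ projects onto each factor.

Suppose that $d\Phi_xv_0=0$. Then $(v_0,0)\in\mathcal T$, and (11) gives $\Phi(x+v+tv_0)=\Phi(x+v)$ for all small $v$ and $t$. By (4), $v_0=0$. A non-exceptional pair can therefore exist only if $d=2$. In that case $\mathcal T$ is the graph of an invertible matrix $M$. By (11), the map $x+v\mapsto y+Mv$ is a symmetry of $\Phi$, so $y\in Gx$.

Put $g=|G|$ if $d=2$, and $g=0$ otherwise. We have shown that at most $g|\Lambda|+C|\Lambda|^2L^{-3}$ ordered pairs in $\Lambda_*^2$ have equal images. By the Cauchy–Schwarz inequality and (10), for $L\ge C$,
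$$N\ge\frac{(1-C/L)^2}{g/|\Lambda|+CL^{-3}}.\tag{12}$$
This proves the claim for $d\ge3$.

For $d=2$, Minkowski's theorem and (3) give $|\Lambda|\ge L^2V(P)$. So $g/|\Lambda|\le1/(\min(\rho,4)L^2)$, and (12) gives the claim for large $L$. Enlarging $C$ covers the remaining $L$. ∎

Proposition 7 and (7) prove Theorem 1(a). Propositions 7 and 5 prove Theorem 1(c).

### 4.3 Numerical stability

It remains to prove Theorem 1(b). Suppose that $|s|\le L/2$ and $N<2L^2-C_dL$. This forces $L>C_d/2$, so we may assume that $L$ is large. By Propositions 7 and 4, the reduced lift lives on $T^2$ and has the form (8).

After a rotation and a rescaling of $u$, we may take $u_1=(0,1)$ and $u_0=(r,-Z_0)$ with $r>0$. The nodes are then
$$\zeta=\frac{Z(x)-Z_0}{r},\qquad x\in\Lambda,\qquad|Z|\le3.$$
The parameters $r$ and $Z_0$ may depend on $L$, so the estimates must be uniform in them.

We first bound the concentration of the values of $Z$. For both types in (8), $D\le6$. Hence (5) and (10) give $|\Lambda|\le12N\le24L^2$. For both types $P$ contains $\{|n_1|+|n_2|\le1\}$, so by (3) every non-zero vector of $\Gamma^\perp$ is longer than $L$.

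The preimage of $\Gamma$ in $\mathbb R^2$ is the dual of $\Gamma^\perp$. It is obtained by rotating $\Gamma^\perp$ through a right angle and dividing by $|\Lambda|$. The discs of radius $1/(48L)$ about the points of $\Lambda$ are therefore disjoint.

The level sets of $Z$ have area zero. By compactness, the area of $\{x:|Z(x)-Z_0|\le2\tau\}$ tends to zero with $\tau$, uniformly in $Z_0$. For fixed $\tau$ and large $L$, this set contains the disc about each lattice point with $|Z-Z_0|\le\tau$. Comparing areas, we obtain an absolute constant $\tau>0$ such that, for all large $L$ and all $Z_0$,
$$\#\{x\in\Lambda:\ |Z(x)-Z_0|\le\tau\}<L^2/4.\tag{13}$$

Suppose first that $r\ge\tau/8$ and that some node has $|\zeta|\le8$. Then every node has $|\zeta|\le R_0$, where $R_0=8+48/\tau$. The form $f=\xi_1^p\bar\xi_1^q$ has $|f|=(1+|\zeta|^{-2})^{-L}$, with maximum one. Hence
$$\kappa(X)\ge(1+R_0^{-2})^L.$$

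Otherwise, either $8r<\tau$ or no node has $|\zeta|\le8$. By (13), fewer than $L^2/4$ nodes then have $|\zeta|\le8$. Put $K=\lfloor L/2\rfloor$. Since $(K+1)^2>L^2/4$, there is a $g\in\mathcal H_{K,0}$ with $\max|g|=1$ that vanishes at all of these nodes. As $p,q\ge K$, the form
$$f=g\,\xi_0^{p-K}\bar\xi_0^{\,q-K}$$
belongs to $\mathcal H_{L,s}$. Its modulus is
$$|f|=|g|\cos^{2(L-K)}(\theta/2)=|g|\,(1+|\zeta|^2)^{-(L-K)}.$$
So $|f|\le8^{-L}$ at every node.

To bound $f$ from below, take a great circle through the poles on which $|g|$ attains its maximum. There $g$ is a trigonometric polynomial of degree at most $K$ in $\theta$. By Mahler's inequality, the maximum modulus on the unit circle of a polynomial of degree at most $2K$ is at most $4^K$ times its geometric mean. The geometric mean of $|g|$ on the great circle is therefore at least $4^{-K}$. That of $\cos^2(\theta/2)$ is $\tfrac14$. Hence $\max|f|\ge4^{-L}$ and
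$$\kappa(X)\ge2^L.$$
This completes the proof of Theorem 1. ∎

### 4.4 Irregular sampling patterns

On $T^2$, a weaker bound with explicit constants holds without any lattice structure.

**Proposition 8.** *Let $\Phi$ be a lift on $T^2$ and let $|s|\le L-2$. Suppose that no non-zero trigonometric polynomial with frequencies in $B$ vanishes on the set $Y\subset T^2$. Then*
$$|\Phi(Y)|\ge\tfrac32(L-2)^2-\tfrac12s^2.$$
*If $A$ is centrally symmetric, then $|\Phi(Y)|\ge2(L-2)^2$.*

*Proof.* Put $p'=p-2$ and $q'=q-2$. If $g$ has frequencies in $p'A-q'A$ and vanishes at the regular points of $Y$, then $Jg$ has frequencies in $pA-qA$ and vanishes on $Y$. So $g=0$.

The number of regular points of $Y$ is thus at least the number of integer points of $p'A-q'A$. This is at least
$$V(p'A-q'A)=(p'^2+q'^2)V(A)+p'q'D.$$
By (5), $|\Phi(Y)|$ is at least this quantity divided by $D$. By (2), $D\le4V(A)$, and $D=2V(A)$ in the symmetric case. Substitution gives the two bounds. ∎

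The symmetric case applies to the DFS map, with $Y$ the preimage of the grid of [2].

## 5 Conclusions

We have found the limits of the torus construction of [2] over all lifts whose image has interior and all lattices that meet the Nyquist condition for the convex band. For a torus of fixed dimension, and up to terms of order $L$, exactness requires $\tfrac32L^2$ samples, and a hexagonal scheme attains this number. For $|s|\le L/2$, every such scheme below $2L^2$ is exponentially ill-conditioned, so the count reached in [2, 5] is the best that stability allows in this class. Without a weight, the double Fourier sphere is essentially the only map that improves on $4L^2$.

The bounds do not apply to schemes that tolerate aliasing, such as [9, 10]. Nor do they cover maps whose image is a curve, or lattices that exploit gaps in the spectrum inside its convex hull. We have not decided whether the exceptional lifts can be stable when $|s|>L/2$. It would also be of interest to know whether the $4L^3$ samples of the sampling theorem on the rotation group [6] are optimal in the same sense.
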